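# Few Basis Functions Imply Few Iterations in Fitted Policy Iteration for American Options

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fitted policy iteration prices an American option by repeatedly fitting one function of time and state to the data of all $N$ exercise dates. Its known general guarantees require order $N$ iterations or more, whatever the size of the regression basis. We prove that $O(D\log N/\log(4D))$ iterations reduce the iteration error to any fixed negative power of $N$ when a linear space of dimension $D$ approximates the continuation values. A matching example shows that this order is exact. The upper bound allows regression errors, unbounded payoffs and zero interest rates, and it extends to perpetual options. A monotone version of the update also lowers the amplification of regression errors from $N^2$ to $N\sqrt{D\log N}$.

**Keywords:** American options; iteration complexity; Monte Carlo; optimal stopping; policy iteration

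## 1. Introduction

American options on many assets are usually priced by simulation and regression. The methods of Longstaff and Schwartz [1] and Tsitsiklis and Van Roy [2] can be run backward in time, with one regression for each of the $N$ exercise dates. Li [3] proposed a policy iteration that instead fits a single function of time and state to all dates at once. Two separate observations are reported there: the method needs few parameters, and it needs few iterations. We ask whether the first property forces the second.

For exact policy iteration, Kolodko and Schoenmakers [4] proved termination within $N$ steps, and Irle [5] studied a forward algorithm with decreasing exercise regions. Reisinger and Witte [6] showed that the iteration count for a finite-difference American put can be proportional to the number of grid points. With discount factor $\gamma$, the general contraction bound is $\gamma^J$ after $J$ iterations [7]. Faster local rates hold under regularity assumptions [8]. For general Markov decision processes, the count can be exponential in the size of the model [9].

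For fitted policy iteration, the bounds of Antos et al. [10] and their applications to options [3,11] have an iteration term that decays at a rate set by $\gamma$. The regression error is multiplied by a factor of order $(1-\gamma)^{-2}$. At a fixed maturity, $1-\gamma$ is of order $1/N$, so these bounds call for at least as many regressions as backward induction.

Other work changes the iteration. Chen and Goldberg [12] gave a path-dependent dual expansion with error $O(1/J)$ for bounded payoffs. Chee et al. [13] obtained a factorial rate for an entropy-regularized problem at fixed temperature. Wang and Zhou [14] obtained the rate $1/J$ for diffusions by increasing a cap on the stopping intensity. None of these results relates the iteration count to the regression basis.

In this paper, we establish such a relation. Suppose that a linear space of dimension $D$ approximates the continuation values met by the algorithm. We show the following.

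- (a) Li's algorithm, unchanged, reaches the usual error level of order $N^2$ times the regression error in $O(D\log N)$ iterations. At the cost of a factor $\sqrt D$ in that level, $O(D\log N/\log(4D))$ iterations suffice.
- (b) The last order is attained for every $D<N$, even when the approximation error is smaller than every power of $1/N$.
- (c) Comparing the payoff with the maximum of all earlier fits replaces $N^2$ by $N\sqrt{D\log N}$.

The proof combines two known ideas. Radzik [15] showed that each step of the univariate Newton–Dinkelbach method shrinks either the residual or the slope (see also Lemma 3.1 of [16]). We prove an analogue for exercise regions on any state space. We then replace the slope by a determinant, as in the elliptical potential and eluder dimension arguments for linear bandits [17,18]. The disjoint sets of states that leave the exercise region at successive steps are also used in [14].

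Section 2 sets up the problem and states the basic inequality. Section 3 describes the algorithm, and Section 4 gives the convergence bounds. Section 5 contains examples, including the lower bound, and Section 6 concludes. The proofs are collected in Appendix A.

## 2. Pricing of American Options and Exercise Regions

Let $X_0,X_1,\dots$ be a Markov process under the pricing measure, and let $g\ge0$ be the payoff. We treat two settings with one notation. It consists of a state space $\mathcal X$, a discounted transition operator $K$, a probability measure $\mu$, an initial measure $\nu$ and a horizon $H$. We write $\mu(h)=\int h\,d\mu$.

*Bermudan options.* As in [3], exercise is possible at dates $1,\dots,N$. We allow $\gamma\in(0,1]$. Put $\mathcal X=\{1,\dots,N\}\times\mathbb R^d$, $H=N$ and

$$Kh(n,x)=\gamma\,\mathrm E[h(n+1,X_{n+1})\mid X_n=x]\quad(n<N),\qquad Kh(N,\cdot)=0,$$

$$\mu(h)=\frac1N\sum_{n=1}^N\mathrm E\,h(n,X_n),\qquad \nu(h)=\gamma\,\mathrm E\,h(1,X_1).$$

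*Perpetual options.* Here $\gamma<1$, and $X$ has transition operator $P$ on $\mathcal X=\mathbb R^d$ with invariant law $\mu$. We assume that the law of $X_1$ is at most $\kappa\mu$ for some $\kappa\ge1$. Put $K=\gamma P$, $\nu(h)=\gamma\,\mathrm E\,h(X_1)$ and $H=\kappa/(1-\gamma)$.

Let $G=\sum_{m\ge0}K^m$. In both settings, every $h\ge0$ satisfies

$$\nu(Gh)\le H\mu(h),\qquad \mu(K^mh)\le\beta_m\,\mu(h),\qquad \beta_m\le1,\qquad \sum_{m\ge0}\beta_m\le H, \tag{1}$$

with $\beta_m=1_{\{m<N\}}$ and $\beta_m=\gamma^m$, respectively. Relations between functions hold $\mu$-almost everywhere, and $\|\cdot\|$ is the norm of $L^2(\mu)$.

An exercise region is a measurable set $S\subset\mathcal X$. The policy that exercises on entering $S$ has value $V^S$ and continuation value $C^S$, determined by

$$V^S=1_S\,g+1_{S^c}\,C^S,\qquad C^S=KV^S. \tag{2}$$

The optimal value satisfies $V^*=\max(g,KV^*)$ and $V^S\le V^*$. The price is $V_0=\nu(V^*)$. We assume only that $\|V^*\|\le B$. This holds if $g\le B$, and it holds for some finite $B$ whenever $g\in L^2(\mu)$.

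**Theorem 1.** *Any two exercise regions $S$ and $S'$ satisfy*

$$\mu\big(1_{S'}|C^{S'}-C^S|\big)\le\mu\big(1_{S\triangle S'}|C^S-g|\big). \tag{3}$$

No factor of $H$ appears in (3). The left side measures the change in continuation value only on the new exercise region, which is the part that drives the next improvement.

## 3. Iteration Algorithm

The algorithm produces regions $S_1,S_2,\dots$. We write $V^j$ and $C^j$ for $V^{S_j}$ and $C^{S_j}$, and $V_0^j=\nu(V^j)$ for the resulting lower price bound.

The evaluation step computes an estimate $f_j\in L^2(\mu)$ of $C^j$. In [3], it draws $M$ fresh paths $(x_n^i)$ and records the discounted payoff $Y_n^i$ earned by following $S_j$ after date $n$. It then solves

$$\hat f_j\in\arg\min_{f\in\mathcal F}\ \sum_{i=1}^M\sum_{n=0}^{N-1}\big(f(n,x_n^i)-Y_n^i\big)^2. \tag{4}$$

The estimate is $f_j=\psi_B\hat f_j$ before maturity and $f_j(N,\cdot)=0$, where $\psi_B$ is truncation to $[-B,B]$.

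For the improvement step we consider two rules:

$$S_{j+1}=\{g\ge f_j\}\qquad\text{(greedy rule)}, \tag{5}$$

$$S_{j+1}=\{g\ge\max(f_1,\dots,f_j)\}\qquad\text{(monotone rule)}. \tag{6}$$

Rule (5) is the one in [3]. Rule (6) keeps the regions nested, as in [5], and is related to parallel rollout [19]. With exact evaluation, the functions $C^j$ increase and the two rules coincide.

---

**Algorithm 1** Fitted policy iteration.

**Require:** an arbitrary region $S_1$ and the number $J$

**Ensure:** the exercise region $S_J$

1. **for** $j=1,\dots,J-1$ **do**
2. &emsp;Estimate $C^j$ by $f_j$, for example through (4);
3. &emsp;Form $S_{j+1}$ by the chosen rule, (5) or (6);
4. **end for**
5. **return** $S_J$.

---

## 4. Convergence Analysis

The estimates $f_j$ may be random, and $\mathrm E_M$ denotes expectation over the samples used to compute them. Our main result makes no assumption on how they are obtained.

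**Theorem 2.** *Let $J\ge4$, and let $\mathcal L\subset L^2(\mu)$ be a linear space of dimension at most $D$, where $D\ge1$. Suppose that*

$$\mathrm E_M\|f_j-C^j\|^2\le\varepsilon^2,\qquad \mathrm E_M\operatorname{dist}(C^j,\mathcal L)\le\delta\qquad(1\le j<J).$$

*For every $s\in[1,\sqrt D]$, the greedy rule satisfies*

$$\mathrm E_M(V_0-V_0^J)\le c_1sH^2\varepsilon+c_1sH\delta+5HB\,(2s)^{-\frac{J-3}{10D}}, \tag{7}$$

*and the monotone rule satisfies*

$$\mathrm E_M(V_0-V_0^J)\le c_1(s+\sqrt J)H\varepsilon+c_1sH\delta+5HB\,(2s)^{-\frac{J-3}{10D}}. \tag{8}$$

*Here $c_1$ is an absolute constant.*

The three terms account for the evaluation error, the distance to $\mathcal L$ and the finite number of iterations. The algorithm uses neither $s$ nor $\mathcal L$. If the fits lie in $\mathcal L$, one can take $\delta=\varepsilon$. For exact policy iteration, $\varepsilon=0$ and the best space of each dimension may be used.

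For $s=1$, the last term halves every $10D$ iterations. For $s=\sqrt D$, it is at most $\xi$ once

$$J\ge3+\frac{20D\log(5HB/\xi)}{\log(4D)}. \tag{9}$$

**Remark 1.** For Bermudan options, the case $\varepsilon=\delta=0$ is elementary. The last date at which $C^{j+1}$ differs from $C^j$ decreases strictly with $j$. The nonzero increments are therefore linearly independent, and there are at most $D$ of them. This count does not survive approximation: Theorem 3 shows that an error of $2^{-\lfloor\sqrt N\rfloor}$ can raise it by a factor of order $\log N/\log(4D)$.

For the regression (4), we obtain a finite sample bound. Let $\|h\|_*^2=N^{-1}\sum_{n=0}^{N-1}\mathrm E\,h(n,X_n)^2$ be the norm used in [3], where continuation values are also defined at date $0$.

**Corollary 1.** *Consider a Bermudan option with $0\le g<B$. Use (4) with $M\ge2$ and a $D$-dimensional linear space $\mathcal F$ of square-integrable functions. Let $\Delta$ bound $\inf_{f\in\mathcal F}\|f-C^S\|_*$ over all regions $S$ that the algorithm can visit. For $J\ge4$, the greedy rule satisfies*

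$$\mathrm E_M(V_0-V_0^J)\le c_2N^2\left(\Delta+\sqrt{\frac{D\log^3M}{M}}\right)+5NB\,2^{-\frac{J-3}{10D}}, \tag{10}$$

*where $c_2$ depends only on $B$. For the monotone rule, $N^2$ is replaced by $N\sqrt J$.*

The last term of (10) takes the place of the term $\gamma^{J/2}B$ in Corollary 1 of [3]. It remains effective at $\gamma=1$.

## 5. Examples

### 5.1. Multi-Dimensional Mean-Reverting Model

Let $X_{n+1}=\rho X_n+\sqrt{1-\rho^2}\,Z_{n+1}$ in $\mathbb R^d$, where $0<\rho<1$, $X_0=x_0$ and the $Z_n$ are independent standard normal vectors. In this model, polynomials approximate every continuation value geometrically well, however irregular the payoff and the exercise region are.

**Corollary 2.** *Consider a perpetual option in this model with any measurable payoff $0\le g\le1$. For $0<\xi<1$, put $\Lambda=2+\log\frac1{(1-\gamma)\xi}$. From any initial region, exact policy iteration gives $V_0-V_0^J\le\xi$ after*

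$$J=O\big(\Lambda^{d+1}/\log\Lambda\big)$$

*iterations. The implied constant depends only on $d$, $\rho$ and $x_0$.*

The contraction bound for the same problem is $(1-\gamma)^{-1}\log(1/\xi)$ iterations.

### 5.2. Neural Networks

The dimension $D$ cannot be replaced by the number of parameters of a nonlinear class. Let $\gamma=1$ and $m<N$. Take the deterministic payoff equal to $1/2$ at dates $1,\dots,m$, to $1$ at date $m+1$, and to $0$ afterwards.

Start from $S_1=\mathcal X$ and evaluate exactly. By induction, for $j\le m+1$, the region $S_j$ omits exactly the dates $m-j+2,\dots,m$, and

$$C^j(n)=\tfrac12+\tfrac12\,1_{\{n\ge m-j+1\}}\quad(n\le m),\qquad C^j(n)=0\quad(n>m). \tag{11}$$

Hence $V_0-V_0^J=1/2$ for all $J\le m$.

Now take $m=N-1$. The indicator in (11) equals $(n-m+j)^+-(n-m+j-1)^+$. A ReLU network with two hidden neurons thus represents every $C^j$ exactly before maturity, yet $N-1$ improvement steps are needed.

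### 5.3. Sharpness with Respect to the Number of Iterations

**Theorem 3.** *For all sufficiently large $N$ and every $1\le D<N$, there exist a Bermudan option on a finite-state chain, with $N$ dates, $\gamma=1$ and $0\le g\le1$, and a linear space $\mathcal F$ of dimension $D$ with the following property. Start from $S_1=\mathcal X$, let $f_j$ be the orthogonal projection of $C^j$ onto $\mathcal F$, and use either rule. Then $\|f_j-C^j\|\le2^{-\lfloor\sqrt N\rfloor}$ for all $j$, but*

$$V_0-V_0^J\ge\tfrac12N^{-1/4}\qquad\text{for all }J\le\frac{D\log N}{8\log(4D)}. \tag{12}$$

Conversely, consider any Bermudan option with $0\le g\le1$ whose fits lie in a $D$-dimensional space and are this accurate. For large $N$, (7)–(9) give a price error of at most $1/N$ after $O(D\log N/\log(4D))$ iterations. The worst-case iteration count therefore has exactly this order.

## 6. Conclusions

We showed that an accurate linear basis of size $D$ forces fitted policy iteration to converge in $O(D\log N/\log(4D))$ iterations, and that this order cannot be improved. No smoothness of the payoff or the exercise boundary is needed. The monotone rule converges equally fast and amplifies regression errors by only $N\sqrt{D\log N}$. Small neural networks carry no such guarantee.

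The bounds are useful when $D$ is small compared with $N$. Like earlier general bounds, they also need errors that are small compared with a power of $1/N$. They do not by themselves explain the experiments with $N=10$ in [3]. We have not shown that the factors multiplying $\varepsilon$ are optimal. In particular, it remains open whether the greedy rule satisfies a bound like (8).

## Appendix A. Proofs

We use the following consequence of (1). If $w,h\in L^1(\mu)$ and $w\le h+Kw$, then iteration gives $w\le Gh$.

**Proof of Theorem 1.** Put $u=C^{S'}-C^S$. Checking the four cases of membership in $S$ and $S'$ gives

$$V^{S'}-V^S=(1_S-1_{S'})(C^S-g)+1_{(S')^c}\,u.$$

Since $u=K(V^{S'}-V^S)$, (1) yields

$$\mu(|u|)\le\mu(|V^{S'}-V^S|)\le\mu\big(1_{S\triangle S'}|C^S-g|\big)+\mu\big(1_{(S')^c}|u|\big).$$

Subtracting the last term from both sides proves (3). □

Write $e_j=f_j-C^j$. The first lemma adapts standard policy improvement arguments to inexact evaluation.

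**Lemma A1.** *(i) Let $I$ be a finite nonempty set of indices, $S=\{g\ge\max_{i\in I}f_i\}$ and $h=\max_{i\in I}|e_i|$. Then*

$$\max\Big(g,\max_{i\in I}C^i\Big)-V^S\le Gh.$$

*In particular, $g-V^S\le Gh$ and $V^i-V^S\le Gh$ for $i\in I$.*

*(ii) If a region $S$ satisfies $g-V^S\le Gh$ for some integrable $h\ge0$, then*

$$V^*-V^S\le Gh+G\big[1_S(C^S-g)^+\big].$$

**Proof.** (i) Let $W=\max(g,\max_{i\in I}C^i)$. For $i\in I$, we have $V^i\le W$ and hence $C^i\le KW$. On $S$,

$$W-V^S=\Big(\max_{i\in I}C^i-g\Big)^+\le h.$$

Outside $S$, we have $g<\max_{i\in I}f_i\le KW+h$. Thus $W\le KW+h$ there, while $V^S=KV^S$. In both cases $(W-V^S)^+\le h+K[(W-V^S)^+]$, which proves (i).

(ii) Let $w=(V^*-V^S-Gh)^+$. It vanishes where $V^*=g$. Elsewhere $V^*=KV^*$, so

$$V^*-V^S=K(V^*-V^S)+1_S(C^S-g).$$

Since $KGh\le Gh$, it follows that $w\le1_S(C^S-g)^++Kw$ everywhere. This proves (ii). □

The dimension enters only through the next lemma.

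**Lemma A2.** *Let $R_1,\dots,R_T$ be disjoint sets and $U_j=\bigcup_{i>j}R_i$. Let $q_1,\dots,q_T\in\mathcal L$, and let $a_0,\dots,a_T$ and $\eta_1,\dots,\eta_T$ be nonnegative numbers. Suppose that $a_0\le A$ and that, for $1\le j\le T$, we have $\|q_j\|\le A$ and*

$$\mu(1_{R_j}q_j)\ge a_j-\eta_j,\qquad a_j+\mu(1_{U_j}|q_j|)\le a_{j-1}+\eta_j. \tag{A1}$$

*Put $\bar\eta=T^{-1}\sum_j\eta_j$. Then, for $1\le s\le\sqrt D$,*

$$\min_{0\le j\le T}a_j\le32s\bar\eta+5A\,(2s)^{-T/(10D)}.$$

**Proof.** Let $a=\min_ja_j$. We may assume $a>32s\bar\eta$. Put $b_j=\mu(1_{U_j}|q_j|)$ and $L=\log(5A/a)$. Call an index $j$ *good* if $\eta_j\le a/2$ and $b_j\le a_j/(4s)$.

We first bound the number of good indices from below. At most $2T\bar\eta/a\le T/16$ indices have $\eta_j>a/2$. The second inequality in (A1) gives

$$1+\frac{b_j}{a_j}\le\frac{a_{j-1}}{a_j}\Big(1+\frac{\eta_j}a\Big),\qquad\text{so}\qquad\sum_{j=1}^T\log\Big(1+\frac{b_j}{a_j}\Big)\le L+\frac T{32s}.$$

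Since $\log(1+\frac1{4s})\ge\frac1{5s}$, at most $5sL+5T/32$ indices have $b_j>a_j/(4s)$. Hence at least $3T/4-5sL$ indices are good.

We next bound their number from above. Let $\phi_j$ be the orthogonal projection of $1_{R_j}$ onto $\mathcal L$. Disjointness gives $\sum_j\|\phi_j\|^2\le1$. Define operators on $\mathcal L$ by

$$\Sigma_j=\lambda\,\mathrm{Id}+\sum_{i=j}^T\phi_i\otimes\phi_i\quad(1\le j\le T+1),\qquad\lambda=\Big(\frac a{4sA}\Big)^2.$$

If $j$ is good, then $\langle\phi_j,q_j\rangle\ge a_j/2$ and

$$\langle q_j,\Sigma_{j+1}q_j\rangle=\lambda\|q_j\|^2+\sum_{i>j}\mu(1_{R_i}q_j)^2\le\lambda A^2+b_j^2\le\frac{a_j^2}{8s^2}.$$

The rank-one determinant formula and the Cauchy–Schwarz inequality then give

$$\frac{\det\Sigma_j}{\det\Sigma_{j+1}}=1+\langle\phi_j,\Sigma_{j+1}^{-1}\phi_j\rangle\ge1+\frac{\langle\phi_j,q_j\rangle^2}{\langle q_j,\Sigma_{j+1}q_j\rangle}\ge1+2s^2\ge2s.$$

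For every other index, this ratio is at least $1$. On the other hand, the arithmetic–geometric mean inequality, $s^2\le D$ and $a\le A$ imply

$$\frac{\det\Sigma_1}{\det\Sigma_{T+1}}\le\Big(1+\frac1{D\lambda}\Big)^D\le\Big(\frac{17A^2}{a^2}\Big)^D\le e^{2DL}.$$

Thus at most $2DL/\log(2s)$ indices are good.

Since $s\log(2s)\le s^2\le D$, the two counts give $3T/4\le7DL/\log(2s)$. Therefore $L\ge T\log(2s)/(10D)$, which is the claim. □

**Proof of Theorem 2.** *Step 1: Application of Lemma A2.* Fix a realization of the samples. Put $v_j=f_j-g$, $\varepsilon_j=\|e_j\|$ and $\delta_j=\operatorname{dist}(C^j,\mathcal L)$. For $2\le j<J$, define

$$d_j=f_j-f_{j-1},\qquad\alpha_j=\mu(1_{S_j}v_j^+),\qquad a_j=\alpha_j+\varepsilon_j+\varepsilon_{j-1}.$$

Let $q_j$ be the projection of $C^j-C^{j-1}$ onto $\mathcal L$. Since $0\le C^i\le V^*$ for all $i$, we have $\|q_j\|\le B$. Moreover,

$$\|q_j-d_j\|\le\zeta_j:=\varepsilon_j+\varepsilon_{j-1}+\delta_j+\delta_{j-1}.$$

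Consider the states that leave the exercise region for the last time at step $j$:

$$R_j=S_j\setminus(S_{j+1}\cup\dots\cup S_J),\qquad U_j=\bigcup_{j<i<J}R_i.$$

The sets $R_j$ are disjoint. Under either rule, for $j\ge2$,

$$S_j\subset\{v_{j-1}\le0\},\qquad S_j\setminus S_{j+1}=S_j\cap\{v_j>0\}. \tag{A2}$$

For $3\le j<J$, we account for states that re-enter the exercise region by

$$\theta_j=\mu(1_{S_j\setminus R_j}v_j^+),\qquad\theta_j'=\mu(1_{U_j\setminus S_j}|d_j|),\qquad\theta_j''=\mu(1_{S_j\setminus S_{j-1}}|v_{j-1}|).$$

By (A2), $d_j\ge v_j>0$ on $R_j$, so

$$\mu(1_{R_j}d_j)\ge\alpha_j-\theta_j. \tag{A3}$$

The sets $R_j$ and $U_j\cap S_j$ are disjoint subsets of $S_j$. Using this fact, then Theorem 1, and then (A2) at index $j-1$, we get

$$\begin{aligned}\alpha_j-\theta_j+\mu(1_{U_j}|d_j|)-\theta_j'&\le\mu(1_{S_j}|d_j|)\\&\le\varepsilon_j+\varepsilon_{j-1}+\mu\big(1_{S_{j-1}\triangle S_j}|C^{j-1}-g|\big)\\&\le\varepsilon_j+2\varepsilon_{j-1}+\alpha_{j-1}+\theta_j''\\&\le a_{j-1}+\zeta_j+\theta_j''.\end{aligned} \tag{A4}$$

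By (A3) and (A4), condition (A1) holds for $3\le j<J$ with

$$\eta_j=3\zeta_j+\theta_j+\theta_j'+\theta_j''.$$

Since $g\ge0$, we also have $a_2\le A:=B+2\varepsilon_2+\varepsilon_1$.

Apply Lemma A2 with $T=J-3$ and indices shifted by two, and take expectations. With $\omega=(2s)^{-(J-3)/(10D)}$, this gives

$$\mathrm E_M\min_{2\le j<J}a_j\le192s(\varepsilon+\delta)+32s\Theta+15\varepsilon+5B\omega, \tag{A5}$$

where

$$\Theta=\frac1{J-3}\,\mathrm E_M\sum_{j=3}^{J-1}(\theta_j+\theta_j'+\theta_j'').$$

*Step 2: The monotone rule.* Here $S_2\supset S_3\supset\cdots$, so $\Theta=0$. Let $h=\max_{i<J}|e_i|$. Since $h^2\le\sum_{i<J}e_i^2$, we have $\mathrm E_M\|h\|\le\sqrt J\,\varepsilon$.

For $2\le j<J$, Lemma A1(i) gives $g-V^j\le Gh$ and $V^j-V^J\le Gh$. Lemma A1(ii) and (1) then yield

$$V_0-V_0^J\le2H\|h\|+H\mu\big(1_{S_j}(C^j-g)^+\big)\le2H\|h\|+Ha_j.$$

Minimizing over $j$ and using (A5) proves (8).

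*Step 3: Re-entries under the greedy rule.* Now $S_j=\{v_{j-1}\le0\}$ for $j\ge2$. Write $d_j^-=\max(-d_j,0)$. We claim that

$$\sum_{j=3}^{J-1}(\theta_j+\theta_j'+\theta_j'')\le4\sum_{j=2}^{J-1}\mu(d_j^-). \tag{A6}$$

Fix a point of $\mathcal X$. For $1\le k<l\le J-1$, call $(k,l]$ an *excursion* if $v_k,\dots,v_{l-1}>0\ge v_l$ at this point, and either $k=1$ or $v_{k-1}\le0$. Distinct excursions are disjoint. On each of them $\sum_{k<i\le l}d_i=v_l-v_k\le-v_k<0$, so

$$v_k\le\sum_{k<i\le l}d_i^-,\qquad\sum_{k<i\le l}|d_i|\le2\sum_{k<i\le l}d_i^-. \tag{A7}$$

We bound the three sums in (A6) separately.

- If the point lies in $S_j\setminus R_j$ and $v_j>0$, then some excursion has $k=j$. The first inequality in (A7) gives $\sum_j\theta_j\le\sum_j\mu(d_j^-)$.
- If the point lies in $U_j\setminus S_j$, then $v_{j-1}>0$ and $v_i\le0$ for some $j\le i<J$. Thus $j$ belongs to an excursion, and the second inequality gives $\sum_j\theta_j'\le2\sum_j\mu(d_j^-)$.
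- On $S_j\setminus S_{j-1}$, we have $v_{j-1}\le0<v_{j-2}$. Hence $\theta_j''\le\mu(d_{j-1}^-)$.

This proves (A6).

Lemma A1(i) gives $V^{j-1}-V^j\le G|e_{j-1}|$, and therefore $C^{j-1}-C^j\le G|e_{j-1}|$. By (1),

$$\mathrm E_M\,\mu(d_j^-)\le2\varepsilon+H\varepsilon\le3H\varepsilon.$$

Since $J-2\le2(J-3)$, (A6) implies $\Theta\le24H\varepsilon$.

*Step 4: The last greedy iterate.* For $2\le j<J$, both parts of Lemma A1 with $h=|e_{j-1}|$ give

$$V_0-V_0^j\le H(\varepsilon_{j-1}+\alpha_j+\varepsilon_j)=Ha_j. \tag{A8}$$

For $j\le k<J$, we have $V^{k+1}\ge\max(g,KV^k)-G|e_k|$ by Lemma A1(i). Also, $V^j\le\max(g,KV^j)$. Consequently,

$$(V^j-V^{k+1})^+\le K\big[(V^j-V^k)^+\big]+G|e_k|.$$

Iterating from $k=j$, and using $K^mG=GK^m$ and (1), we obtain

$$V_0^j-V_0^J\le\sum_{m=0}^{J-2}\nu\big(GK^m|e_{J-1-m}|\big)\le H\sum_{m=0}^{J-2}\beta_m\varepsilon_{J-1-m}.$$

The right side does not depend on $j$ and has expectation at most $H^2\varepsilon$. Add (A8), minimize over $j$, and use (A5) with $\Theta\le24H\varepsilon$. This proves (7). The value $c_1=1000$ is sufficient in both bounds. □

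**Proof of Corollary 1.** We use the regression estimate in Equations (A1)–(A3) of [3]. For a fixed region $S$ and $M$ independent paths, it states that

$$\mathrm E_M\|\psi_B\hat f-C^S\|_*^2\le\frac{c\,(\log M)^2(1+\log\mathcal N)}M+2\inf_{f\in\mathcal F}\|f-C^S\|_*^2.$$

Here $c$ depends only on $B$, and $\mathcal N$ is the largest empirical $L^1$ covering number of $\psi_B\mathcal F$ at radius $1/(MB)$. For a $D$-dimensional linear space, Theorems 9.4 and 9.5 of [20] give $\log\mathcal N\le c'D\log M$, with $c'$ depending only on $B$.

Apply this estimate at each iteration, conditionally on the earlier samples. Let $\mathcal L$ consist of the functions of $\mathcal F$, restricted to dates $1,\dots,N-1$ and extended by zero at date $N$. Functions that vanish at date $N$ satisfy $\|h\|\le\|h\|_*$. Hence Theorem 2 applies with $\delta=\Delta$ and $\varepsilon^2=2\Delta^2+c''D\log^3M/M$. Take $s=1$. □

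**Proof of Corollary 2.** The invariant law $\mu$ is standard normal. The density of $X_1$ with respect to $\mu$ is at most $\kappa=(1-\rho^2)^{-d/2}e^{|x_0|^2/2}$.

The Hermite polynomials form an orthogonal basis of $L^2(\mu)$, and $P$ multiplies those of degree $k$ by $\rho^k$. Let $\mathcal L$ be the space of polynomials of degree less than $k$. Its dimension is at most $D=k^d$. Since $C^j=\gamma PV^j$ and $\|V^j\|\le1$, we have $\operatorname{dist}(C^j,\mathcal L)\le\rho^k$.

Apply (7) with $\varepsilon=0$, $B=1$ and $s=\sqrt D$. Choose $k=\lceil c\Lambda\rceil$ with $c=c(d,\rho,x_0)$ large enough that $c_1k^{d/2}H\rho^k\le\xi/2$. Formula (9), with $\xi/2$ in place of $\xi$, gives the result. □

**Proof of Theorem 3.** If $4D>N^{1/8}$, the range in (12) is contained in $J\le D$. The example of Section 5.2 then applies with $m=D$ and with $\mathcal F$ the functions supported on dates $1,\dots,D$.

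We may therefore assume $4D\le N^{1/8}$. Put

$$r=4D,\qquad\ell=\Big\lfloor\frac{\log N}{2\log r}\Big\rfloor-1,\qquad\text{so that}\qquad r^{\ell+1}\le\sqrt N,\quad\ell\ge\frac{\log N}{4\log r}.$$

*Step 1: The model.* The states are the pairs $(p,k)$ with $1\le p\le D$ and $0\le k<\ell$, together with two states $\partial$ and $\dagger$. We call $p$ the position. The state $\partial$ pays $1$ and moves to the absorbing state $\dagger$, which pays $0$. From position $p$, the next state has law $Q_p$, where $Q_0$ is the point mass at $\partial$ and

$$Q_p=\sum_{k=0}^{\ell-1}\Big(1-\frac1r\Big)r^{-k}\,\delta_{(p,k)}+r^{-\ell}Q_{p-1}.$$

Here $\delta_{(p,k)}$ is a point mass. The chain starts at position $D$. Define

$$z_p=\frac12\Big(1-\frac2r\Big)^{p\ell},\qquad y_{p,k}=z_{p-1}r^{-\ell}(r-2)^k,\qquad t_{p,k}=\sum_{i=k+1}^{\ell}y_{p,i},$$

where $t_{p,k}$ is defined for $-1\le k\le\ell$. Note that $y_{p,\ell}=z_p$. The payoff at $(p,k)$ is $1-w_{p,k}$, where

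$$w_{p,k}=t_{p,k}+\frac{r-2}{r-1}\,y_{p,k}=t_{p,k-1}-\frac{y_{p,k}}{r-1}.$$

Since $r-2\ge2$, we have $0<w_{p,k}\le t_{p,-1}\le2z_p\le1$.

The inequality $(1-\frac1{2D})^D\ge\frac12$ gives $z_D\ge2^{-\ell-1}\ge N^{-1/4}$. Hence $y_{p,k}/r\ge z_Dr^{-\ell-1}\ge N^{-3/4}$, and

$$t_{p,k}+N^{-3/4}\le w_{p,k}\le t_{p,k-1}-N^{-3/4}. \tag{A9}$$

From $y_{p,k+1}=(r-2)y_{p,k}$, we obtain $t_{p,k}=(1-\frac1r)w_{p,k}+\frac1rt_{p,k+1}$. Since $t_{p,\ell}=0$, it follows that

$$t_{p,k}=\sum_{i=k}^{\ell-1}\Big(1-\frac1r\Big)r^{k-i}w_{p,i}. \tag{A10}$$

*Step 2: The iteration without a maturity.* Order the pairs lexicographically. Let $\Gamma_j$ consist of $\partial$, $\dagger$ and all pairs except the first $j-1$. For $j>D\ell$, this means $\Gamma_j=\{\partial,\dagger\}$. Without a maturity, the continuation value of $\Gamma_j$ at a pair depends only on its position $i$. Denote it by $1-u_i$.

Suppose that $j\le D\ell$, and let $(p,k)$ be the $j$-th pair.

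- For $i<p$, the chain reaches $\partial$ without exercise, so $u_i=0$.
- For $i=p$, the chain redraws until it obtains a second coordinate of at least $k$ or leaves position $p$. Thus (A10) gives $u_p=t_{p,k}\ge z_p$.
- For $i>p$, (A10) gives $u_i=t_{i,0}+r^{-\ell}u_{i-1}$. By induction, $u_i\ge t_{i,0}+y_{i,0}=t_{i,-1}\ge z_i$.

By (A9), a pair $(i,k')$ therefore satisfies

$$u_i-w_{i,k'}\ge N^{-3/4}\ \text{ if }(i,k')\in\Gamma_{j+1},\qquad u_i-w_{i,k'}\le-N^{-3/4}\ \text{ otherwise}. \tag{A11}$$

This also holds for $j>D\ell$, when all $u_i$ vanish. The quantity $u_i-w_{i,k'}$ is the payoff minus the continuation value.

*Step 3: Maturity and regression.* Let $\sigma$ be the hitting time of $\partial$. From every pair, $\mathrm E\sigma\le Dr^\ell\le\sqrt N/4$. Markov's inequality, applied on successive blocks of $\lfloor\sqrt N\rfloor$ dates, gives

$$\pi:=\mathrm P(\sigma>N)\le4^{-\lfloor\sqrt N\rfloor}.$$

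Let $F_p$ be the set of $(n,x)$ with $n<N$ and $x$ at position $p$. Let $\mathcal F$ be spanned by $1_{F_1},\dots,1_{F_D}$. Each position is visited after date $0$ with probability $1-r^{-\ell}\ge3/4$, so

$$\mu(F_p)\ge\frac{3/4-\pi}N\ge\frac1{2N}.$$

We show by induction that $S_j=\{(n,x):x\in\Gamma_j\text{ or }n=N\}$. This holds for $j=1$. Suppose it holds for $j$, and put $\tilde f=\sum_p(1-u_p)1_{F_p}$.

Both $C^j$ and $\tilde f$ vanish outside $\bigcup_pF_p$. On that union, the maturity affects the payoff only if $\sigma>N$, so

$$|C^j-\tilde f|(n,x)\le\mathrm P(\sigma>N\mid X_n=x).$$

Consequently,

$$\|f_j-C^j\|^2\le\|\tilde f-C^j\|^2\le\mu(|\tilde f-C^j|)\le\pi,$$

which is the stated accuracy.

The projection $f_j$ averages $C^j$ over each $F_p$. Hence $|f_j-\tilde f|\le2N\pi<N^{-3/4}$ for large $N$. By (A11), the greedy rule produces the region associated with $\Gamma_{j+1}$. These regions decrease, so the monotone rule produces the same sequence. This completes the induction.

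Finally, waiting for $\partial$ shows that $V_0\ge1-\pi$. For $J\le D\ell$, we have $V_0^J\le1-u_D+\pi\le1-z_D+\pi$. Thus, for large $N$,

$$V_0-V_0^J\ge N^{-1/4}-2\pi\ge\tfrac12N^{-1/4}.$$

Since $D\ell\ge D\log N/(4\log(4D))$, this proves (12). □
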